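# Uncomputable Inference from Two Independent Preferential Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

A likelihood ordering of states lifts to events: $A$ is at least as likely as $B$ if the states of $B$ can be matched one-to-one with states of $A$ that are at least as likely. Over finite preorders, total or not, this lifting is known to give exactly the comparative logic of imprecise probability. We show that the agreement ends as soon as there are two independent sources of uncertainty. Suppose that each source is an unknown finite preorder satisfying finitely many given comparisons, and that the two are combined by the product order. Then it is undecidable whether a comparison of joint events follows, even for total preorders, and the logic of such products has no recursive axiomatization. For total preorders, the best upper bound on the probability of a joint event can still be computed to any precision. For arbitrary finite preorders it cannot be approximated at all: for no $\varepsilon\in(0,1/2)$ can an algorithm distinguish a bound of at most $\varepsilon$ from one of at least $1-\varepsilon$. The proof reads an upward closed set of joint states as an entangled quantum state and uses Bowen, Chapman, and Vidick's strengthening of $\mathsf{MIP}^*=\mathsf{RE}$. With epistemically independent sets of measures in place of preorders, the same bound is the value of a linear program.

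## Introduction

An agent seldom faces just one source of uncertainty. It may know something about the weather and something about an election, regard the two as unrelated, and need to assess an event involving both. If a qualitative representation of uncertainty is to stand in for a probabilistic one, it should support this kind of inference.

For a single source, orderings of states do remarkably well. Holliday and Icard (2013) proposed lifting such an ordering to events by means of injections. Harrison-Trainor, Holliday, and Icard (2017) proved that over finite preorders the resulting logic is $\mathsf{IP}$, the logic of sets of probability measures (Alon and Heifetz 2014), and that its satisfiability problem is NP-complete. They presented this as part of a project of determining when qualitative and probabilistic reasoning coincide.

For two sources, there are several standard ways of saying that they are unrelated:

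- **Strong** independence: the joint measures are mixtures of product measures (Couso, Moral, and Walley 1999);
- **Epistemic** independence: what is assumed about either source remains true given the state of the other (Walley 1991; de Cooman, Miranda, and Zaffalon 2011);
- **Preferential** independence: making one coordinate more likely, with the other fixed, makes the joint state at least as likely.

Does the third agree with either of the first two, or with any other effective calculus? There is reason to expect so, since for two *given* preorders it is exactly epistemic independence (Lemma 2). But an agent who has only some comparisons between events is not given the preorders, or even the number of their states.

We prove that this agent's inference problem is undecidable, even if both preorders are total. For total preorders, upper probabilities can nevertheless be approximated. For arbitrary finite preorders, no algorithm can tell an event that must be very improbable from one that may be almost certain. Totality, which has no effect on the logic of one source, thus makes the largest possible difference for two.

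Probabilistic reasoning about the independence of finitely many events is decidable (Fagin, Halpern, and Megiddo 1990; Ibeling et al. 2023). Implication between conditional independence statements is undecidable (Kühne and Yashfe 2022; Li 2023), but that problem allows arbitrarily many such statements about arbitrarily many variables. Here there is one unconditional independence assumption, and each premise concerns one source alone. Our reductions start from probabilistic automata (Nasu and Honda 1969; Condon and Lipton 1989) and nonlocal games (Ji et al. 2020; Bowen, Chapman, and Vidick 2025). The new point is that two orderings of states can simulate them.

## Products of Preferential Structures

Partial preorders are the usual models in non-monotonic logic and in the preferential account of relative likelihood (Kraus, Lehmann, and Magidor 1990; Halpern 1997). Total preorders are the usual models in belief revision (Katsuno and Mendelzon 1991). Products arise for both. In Kratzer's (1991) semantics, the union of two ordering sources about logically independent subjects induces the product order. In Spohn's (1988) theory, independent rankings are combined by addition, and Lemma 3 shows that this licenses the same inferences as the product order.

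## Language

Fix disjoint infinite sets $\mathsf{Prop}_1$ and $\mathsf{Prop}_2$ of variables, one for each source. The language $\mathcal L$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid(\varphi\succsim\varphi).$$
An *event formula* contains no $\succsim$. A *comparison* is a formula $\varphi\succsim\psi$ in which $\varphi,\psi$ are event formulas.

A *premise set* is a pair $\Gamma=(\Gamma_1,\Gamma_2)$, where $\Gamma_i$ is a finite set of comparisons over $\mathsf{Prop}_i$. A *query* is a pair $(\Gamma,\theta)$, where $\theta$ is an event formula that may use variables of both kinds.

## Preferential Semantics

**Definition 1.** A *model* is a triple $\langle W,\succeq,V\rangle$, where $W$ is finite and nonempty, $\succeq$ is a preorder on $W$, and $V$ is a valuation. The Boolean clauses are standard. The formula $\varphi\succsim\psi$ is true iff there is an injection $f\colon[\![\psi]\!]\to[\![\varphi]\!]$ that is *inflationary*, meaning that $f(w)\succeq w$ for all $w$ in its domain.

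We omit states outside the field of $\succeq$, since they do not affect comparisons. Let $\mathsf{Pre}$ be the class of all models, $\mathsf{Tot}$ the class of those with $\succeq$ total, and $\mathsf{Eq}$ the class of those with $\succeq$ an equivalence relation.

**Theorem 1** (Harrison-Trainor, Holliday, and Icard 2017). Over each of $\mathsf{Eq}$, $\mathsf{Tot}$, and $\mathsf{Pre}$, a Boolean combination of comparisons is valid iff it is a theorem of $\mathsf{IP}$.

The case of $\mathsf{Eq}$ comes from the first construction in their completeness proof. We now pass to two sources.

**Definition 2.** Let $\mathcal M_1,\mathcal M_2$ be models for $\mathsf{Prop}_1,\mathsf{Prop}_2$. Their *product* has state space $W_1\times W_2$, evaluates each variable in its own coordinate, and has
$$(w,v)\succeq(w',v')\quad\text{iff}\quad w\succeq_1w'\text{ and }v\succeq_2v'.$$
It is a *product model of* $\Gamma$ if each $\mathcal M_i$ satisfies $\Gamma_i$. We write $\Gamma\vDash_{\mathcal C}\varphi\succsim\psi$ if the comparison holds in every product model of $\Gamma$ with both factors in $\mathcal C$.

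For example, take the premises $p\succsim\neg p$ and $q\succsim\neg q$. Under a product measure satisfying them, $p$ and $q$ are at least as likely to agree as to differ. This fails in a product of two-element chains, where the two states at which they differ have only one agreeing state above them.

It is convenient to call the states of $W_1$ *rows*, those of $W_2$ *columns*, and to replace valuations by *colorings* $W_1\to X$ and $W_2\to Y$, with $X,Y$ finite. Premises then compare sets of colors, and joint events are subsets of $X\times Y$. The two presentations translate effectively into each other. In one direction, the colors are the truth assignments to the variables in use. In the other, we take enough variables and map their truth assignments onto the colors.

## Probabilistic Semantics

An *upset* is an upward closed set of states. A probability measure $\mu$ is *compatible* with $\succeq$ if $w\succeq w'$ implies $\mu(w)\ge\mu(w')$. The next lemma is known (see Miranda and Destercke 2015; Harrison-Trainor, Holliday, and Icard 2018).

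**Lemma 1.** The compatible measures on a finite preorder are the mixtures of uniform measures on nonempty upsets. The following are equivalent:

1. there is an inflationary injection from $B$ to $A$;
2. $|A\cap U|\ge|B\cap U|$ for every upset $U$;
3. $\mu(A)\ge\mu(B)$ for every compatible $\mu$.

*Proof.* Mixtures of the stated kind are compatible. Conversely, the sets $\{w:\mu(w)\ge t\}$ of a compatible measure are upsets, and they decompose it as such a mixture. This also shows that 2 and 3 are equivalent.

An inflationary injection sends $B\cap U$ into $A\cap U$, so 1 implies 2. Applying 2 to the upward closure of each subset of $B$ gives the hypothesis of Hall's marriage theorem, and hence 1. ∎

**Lemma 2.** A comparison over $\mathsf{Prop}_i$ holds in a product iff it holds in $\mathcal M_i$. A measure is compatible with the product iff its conditional on each row of positive probability is compatible with $\succeq_2$ and its conditional on each column of positive probability is compatible with $\succeq_1$.

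*Proof.* Every section of an upset is an upset, and the cylinder over an upset is an upset. The first claim follows by Lemma 1. The second holds because the product order is generated by changes in one coordinate. ∎

Thus the compatible measures of the product form the *independent natural extension* of those of the factors, which is the standard model of epistemic independence.

**Definition 3.** The *upper probability* $\overline P_{\mathcal C}(\Gamma,\theta)$ is the supremum of $\mu([\![\theta]\!])$ over all product models of $\Gamma$ with factors in $\mathcal C$ and all compatible $\mu$. An empty supremum is $0$.

By Lemma 1, this is the supremum of $|U\cap[\![\theta]\!]|/|U|$ over nonempty upsets $U$ of these models.

One might wish to order the joint states more finely than the product does. Allowing this changes nothing.

**Lemma 3.** The upsets of a product are exactly the sets that are upsets for some preorder containing the product order. If both factors are total, it suffices to consider the preorders induced by sums $\kappa_1(w)+\kappa_2(v)$, where $\kappa_i\colon W_i\to\mathbb N$ represents $\succeq_i$, with smaller ranks more likely.

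*Proof.* Enlarging a preorder can only remove upsets, which gives the first claim.

For the second, number the levels of $W_1$ by $i=1,\dots,m$ and those of $W_2$ by $j\ge1$, from the top. An upset has the form $\{j\le h_i\}$ with $h_1\ge\dots\ge h_m\ge0$. Put $\kappa_1=i-(m+1)h_i$ and $\kappa_2=(m+1)j$. Both increase strictly with the level, and the upset is $\{\kappa_1+\kappa_2\le m\}$. Now shift each $\kappa_i$ to have minimum $0$. ∎

We next describe the probabilistic benchmarks. Let $K_1\subseteq\mathbb R_{\ge0}^X$ be the cone of vectors $s$ with $\sum_{x\in A}s(x)\ge\sum_{x\in B}s(x)$ for every premise $A\succsim B$ in $\Gamma_1$. Define $K_2$ similarly. By Lemma 1, a model satisfies $\Gamma_i$ iff the vector of color counts of each of its upsets lies in $K_i$.

- $\overline P_{\mathrm{str}}(\Gamma,\theta)$ is the maximum probability of $\theta$ under a product of probability vectors from $K_1$ and $K_2$. It is attained at a pair of vertices of two rational polytopes.
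- $\overline P_{\mathrm{epi}}(\Gamma,\theta)$ is its maximum probability under a distribution on $X\times Y$ whose columns lie in $K_1$ and whose rows lie in $K_2$. This is a linear program.

Both are exactly computable, again with value $0$ if there is no feasible point. Additional states would not change $\overline P_{\mathrm{epi}}$, since merging states of one color preserves its constraints.

**Lemma 4.** $\overline P_{\mathrm{str}}=\overline P_{\mathsf{Eq}}\le\overline P_{\mathsf{Tot}}\le\overline P_{\mathsf{Pre}}\le\overline P_{\mathrm{epi}}$, and $\vDash_{\mathsf{Eq}}$ is decidable.

*Proof.* In a product of equivalence relations, an upset is a disjoint union of products of classes. The color counts of each class lie in $K_1$ or $K_2$. Conversely, each nonzero integer vector in $K_i$ is realized by a model with one class, which is also total. This proves the equality and the first inequality. It also reduces $\vDash_{\mathsf{Eq}}$ to checking pairs of vertices. The second inequality is immediate, and the third follows from Lemmas 1 and 2. ∎

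## Main Result

We abbreviate "recursively enumerable" by r.e.

**Theorem 2.**

1. If $\mathsf{Tot}\subseteq\mathcal C\subseteq\mathsf{Pre}$, then the relation $\Gamma\vDash_{\mathcal C}\varphi\succsim\psi$ is not r.e.
2. There is an algorithm that, given a query and a rational $\varepsilon>0$, computes $\overline P_{\mathsf{Tot}}$ to within $\varepsilon$.
3. Let $0<\varepsilon<1/2$. No r.e. set contains every query with $\overline P_{\mathsf{Pre}}\le\varepsilon$ and excludes every query with $\overline P_{\mathsf{Pre}}\ge1-\varepsilon$. The same holds with finite partial orders in place of $\mathsf{Pre}$.

**Corollary 1.** The logics of products over $\mathsf{Tot}$ and over $\mathsf{Pre}$ are not recursively axiomatizable. Moreover, given $0<\varepsilon<1/2$ and any r.e. calculus sound for $\vDash_{\mathsf{Pre}}$, there is a query with $\overline P_{\mathsf{Pre}}(\Gamma,\theta)\le\varepsilon$ for which the calculus does not even derive $\neg\theta\succsim\theta$ from $\Gamma$.

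*Proof.* By Lemma 2, consequence from $\Gamma$ is the validity of an implication in $\mathcal L$, so part 1 gives the first claim. The queries for which the calculus derives $\neg\theta\succsim\theta$ form an r.e. set on which $\overline P_{\mathsf{Pre}}\le1/2$. Apply part 3. ∎

**Corollary 2.** For each $0<\varepsilon<1/2$, some query has $\overline P_{\mathsf{Tot}}\le\varepsilon$ and $\overline P_{\mathsf{Pre}}\ge1-\varepsilon$, and another has $\overline P_{\mathsf{Pre}}\le\varepsilon$ and $\overline P_{\mathrm{epi}}\ge1-\varepsilon$.

*Proof.* We may assume that $\varepsilon$ is rational. The set $\{\overline P_{\mathsf{Tot}}<\varepsilon\}$ is r.e. by part 2 and contains every query with $\overline P_{\mathsf{Pre}}\le\varepsilon/2$. The set $\{\overline P_{\mathrm{epi}}<1-\varepsilon\}$ is decidable and excludes every query with $\overline P_{\mathsf{Pre}}\ge1-\varepsilon$. Apply part 3 to each. ∎

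The next three sections prove the three parts of Theorem 2. For $U\subseteq W_1\times W_2$, we write $U^v=\{w:(w,v)\in U\}$. Note that $U$ is an upset iff each $U^v$ is an upset and $v\succeq_2v'$ implies $U^v\supseteq U^{v'}$.

## Undecidability of Inference

We use the following form of the undecidability of emptiness for probabilistic automata.

**Theorem 3** (Condon and Lipton 1989; see Rote 2024, Theorem 1). The following problem is undecidable. The input consists of column-stochastic matrices $P_1,P_2$, indexed by a finite set $Q$, with entries in $\{0,\frac12,1\}$, a standard basis vector $\pi$, and a state $q_f\in Q$. The question is whether some vector $P_{a_m}\cdots P_{a_1}\pi$ has $q_f$-coordinate greater than $\frac12$.

Call such a word $a_1\dots a_m$ *accepted*. Put $\rho(x)=x_{q_f}-\sum_{q\ne q_f}x_q$. Acceptance means that $\rho(P_{a_m}\cdots P_{a_1}\pi)>0$.

The rows will record mass moving between two buffers, and a chain of columns will spell out a word. Every departure from the intended computation will be charged to a single accumulated cost, a device familiar from vector addition systems (e.g., Czerwiński and Orlikowski 2021).

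**Lemma 5.** From an input to Theorem 3 one can compute $\Gamma$ and a comparison $\gamma$ with the following properties. If no word is accepted, then $\Gamma\vDash_{\mathsf{Pre}}\gamma$. If some word is accepted, then $\Gamma\nvDash_{\mathsf{Tot}}\gamma$.

*Proof.* Let $X_0=\{\iota\}\cup(\{1,2\}\times\{0,1\}\times Q)$. For $s\in\mathbb R^{X_0}$, let $s(a,p)\in\mathbb R^Q$ consist of the coordinates $(a,p,q)$. The two buffers are the linear maps
$$z_0(s)=s(\iota)\pi+\sum_aP_as(a,1)-\sum_as(a,0),\qquad z_1(s)=\sum_aP_as(a,0)-\sum_as(a,1).$$
Increasing one coordinate of $s$ by $1$ changes $(z_0,z_1)$ by at most $2$ in $\ell^1$ norm.

A *mode* is either $\iota$ or a pair $(a,p)$. Mode $\iota$ has parity $1$ and permits the coordinate $\iota$. Mode $(a,p)$ has parity $p$ and permits the coordinates $(a,p,q)$. For a mode $y$ of parity $p(y)$, let $o_y(s)$ be the sum of the coordinates that $y$ does not permit. Let $g_y(s)$ be the sum of the entries of $z_{p(y)}(s)$.

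The column colors are the pairs $(y,\mathrm{stop})$ and the pairs $(y,y')$ of modes of opposite parity with $y'\ne\iota$. For each mode $y$, put into $\Gamma_2$ the premise
$$\{\text{colors with first entry }y\}\succsim\{\text{colors with second entry }y\}.$$
Assign a linear form to each column color:
$$F_{(y,y')}=2(g_y+o_y-o_{y'}),\qquad F_{(y,\mathrm{stop})}=2(g_y+o_y)-\rho\circ z_{1-p(y)}.$$

Write $f[x]$ for the coefficient of $s(x)$ in a linear form $f$. The forms $2F_c$ and the coordinates of $2z_0,2z_1$ have integer coefficients, of absolute value at most some $d$. The row colors are $X_0\times\{1,\dots,d\}$. Put into $\Gamma_1$ all premises $\{(x,k)\}\succsim\{(x,k')\}$ and, for each coordinate $f$ of $2z_0$ or $2z_1$, the premise
$$\{(x,k):k\le f[x]\}\succsim\{(x,k):k\le-f[x]\}.$$
By Lemma 1, $\Gamma_1$ says two things about every upset of rows. Its number $s(x)$ of rows of color $(x,k)$ is independent of $k$, and its *profile* $s$ satisfies $z_0(s),z_1(s)\ge0$.

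Let $\gamma$ be
$$\{((x,k),c):k\le2F_c[x]\}\succsim\{((x,k),c):k\le-2F_c[x]\}.$$
In a product model of $\Gamma$, this holds iff every upset $U$ satisfies
$$\sum_{v\in W_2}F_{\mathrm{color}(v)}(\text{profile of }U^v)\ge0.\tag{1}$$

Suppose that $a_1\dots a_m$ is accepted. Let $x_i=2^mP_{a_i}\cdots P_{a_1}\pi$ for $0\le i\le m$, which is an integer vector. Let $y_0=\iota$ and $y_i=(a_i,p_i)$, where $p_i=(i-1)\bmod2$.

Give $W_1$ levels $0,\dots,m$, from the top. For each $k$, level $0$ has $2^m$ rows of color $(\iota,k)$, and level $i\ge1$ has $x_{i-1}(q)$ rows of color $((a_i,p_i,q),k)$. On the union of levels $0,\dots,i$, buffer $p(y_i)$ is zero and the other buffer is $x_i$. So $\Gamma_1$ holds.

Let $W_2$ be a chain $v_0\prec\dots\prec v_m$, where $v_i$ has color $(y_i,y_{i+1})$ and $y_{m+1}=\mathrm{stop}$. The map $v_i\mapsto v_{i+1}$ witnesses $\Gamma_2$. Take $U^{v_i}$ to be the union of levels $0,\dots,i$. The $g$ terms in (1) vanish and the $o$ terms cancel, leaving $-\rho(x_m)<0$. Thus $\Gamma\nvDash_{\mathsf{Tot}}\gamma$.

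Now suppose that no word is accepted, and let $U$ be an upset in any product model of $\Gamma$. The injections witnessing $\Gamma_2$ have disjoint domains and disjoint ranges. Their union splits $W_2$ into cycles and paths, each path ending in a stop column. On a cycle, $U^v$ is constant, so the $o$ terms cancel and the contribution to (1) is nonnegative.

Consider a path $v_0,\dots,v_m$. Let $y_i$ be the first entry of the color of $v_i$, and let $s_i$ be the profile of $U^{v_i}$. With $s_{-1}=0$, we have $s_{i-1}\le s_i$. Put
$$e_i=o_{y_i}(s_i-s_{i-1}),\qquad r_i=z_{p(y_i)}(s_i),\qquad x_i=z_{1-p(y_i)}(s_i),$$
and $r_{-1}=x_{-1}=0$. The path contributes $\Delta-\rho(x_m)$ to (1), where
$$\Delta=2\sum_{i=0}^m(\|r_i\|_1+e_i).$$

If $y_i=(a,p)$, let $u=(s_i-s_{i-1})(a,p)$. Since parities alternate,
$$r_i=x_{i-1}-u+\xi,\qquad x_i=r_{i-1}+P_au+\xi',$$
where $\xi,\xi'$ come from the coordinates not permitted by $y_i$, so that $\|\xi\|_1+\|\xi'\|_1\le2e_i$. Stochastic matrices do not increase the $\ell^1$ norm. Eliminating $u$ therefore gives
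$$\|x_i-P_ax_{i-1}\|_1\le\|r_{i-1}\|_1+\|r_i\|_1+2e_i.$$
If $y_i=\iota$, then $i=0$ and $\|x_0-s_0(\iota)\pi\|_1\le2e_0$.

Adding these errors, $x_m$ is within $\Delta$ of a nonnegative multiple of some vector $P_{a_m}\cdots P_{a_1}\pi$. The multiple is zero if $y_0\ne\iota$. As no word is accepted, $\rho(x_m)\le\Delta$. Every path thus contributes a nonnegative amount, and (1) holds. ∎

The inputs with an accepted word form an undecidable r.e. set, so its complement is not r.e. Lemma 5 reduces that complement to $\vDash_{\mathcal C}$, proving part 1.

## Approximability for Total Preorders

Call an upset *$N$-step* if it has at most $N$ distinct nonempty sections $U^v$. For a fixed query, let $\overline P_N$ be the supremum defining $\overline P_{\mathsf{Tot}}$, restricted to uniform measures on nonempty $N$-step upsets.

The matrices of color counts of $N$-step upsets are exactly the matrices
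$$\sum_{i=1}^Ns_i(t_i-t_{i+1})^{\mathsf T},$$
where $s_1\le\dots\le s_N$ are integer vectors in $K_1$ and $t_1\ge\dots\ge t_N\ge t_{N+1}=0$ are integer vectors in $K_2$ (we ignore the zero matrix). In one direction, $s_i$ counts the $i$th smallest section and $t_i$ counts the columns whose sections contain it. In the other, the successive differences of the vectors specify the levels of two total preorders.

The constraints on these vectors define a rational polyhedral cone, and the proportion of $\theta$-states is invariant under scaling. Allowing real vectors therefore leaves the supremum unchanged. By the decidability of real closed fields, $\overline P_N$ is computable to any precision.

Part 2 now follows from the next lemma, whose proof uses the shifting technique of Hochbaum and Maass (1985).

**Lemma 6.** If $k\ge2$ is an integer and $N=k^2$, then $\overline P_N\le\overline P_{\mathsf{Tot}}\le\overline P_N+2/k$.

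*Proof.* Only the second inequality needs proof. Let $U$ be a nonempty upset in a product model of $\Gamma$ with total factors, and let $r=k/(k-1)$.

The upsets of $W_1$ form a chain. Define the *scale* of a nonempty upset $Z$ to be $\lfloor\log_r|Z|\rfloor$. Let $Z^-$ be the smallest upset of the same scale, and let $\varnothing^-=\varnothing$. The map $Z\mapsto Z^-$ is monotone, and $|Z^-|\ge|Z|/r$. Applying it to all sections gives an upset $U^-\subseteq U$ with $|U\setminus U^-|\le|U|/k$.

Choose a residue $j$ modulo $N$ uniformly, and divide the integers into windows $I=[b-N,b)$ with $b\equiv j$. For each window containing the scale of some upset, let $Z_I$ be the largest set of the form $Z^-$ with scale in $I$. Define $U_I$ to have section $(U^v)^-\cap Z_I$ at $v$ if $U^v$ has scale at least $b-N$, and the empty section otherwise. Each $U_I$ is an $N$-step upset, and together they cover $U^-$.

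A section $(U^v)^-$ of scale $d$ occurs in full in the window containing $d$. Its other contributions come from windows with $b\le d$, each of which contributes at most $r^b$ states. The expected excess is at most
$$\frac1N\sum_{b\le d}r^b=\frac{kr^d}{N}\le\frac{|(U^v)^-|}{k}.$$
So for some $j$ we have $\sum_I|U_I|\le(1+1/k)|U|$. It follows that
$$|U\cap[\![\theta]\!]|\le\frac{|U|}k+\overline P_N\sum_I|U_I|\le\Big(\overline P_N+\frac2k\Big)|U|.\qquad∎$$

## Inapproximability for Arbitrary Preorders

The proof of part 3 has three steps. We first show that comparisons can test whether two pieces of a matrix agree up to a permutation. We then use such tests to simulate a nonlocal game. Finally, we amplify the resulting gap.

### From matrices to preorders

A *colored matrix* is a set $U$ of row-column pairs, over finite sets of rows and columns colored by $X_0$ and $Y_0$. We identify it with its $0/1$ matrix. Let $U[A,T]$ be the part with row colors in $A$ and column colors in $T$. Let $N_T(w)$ be the set of columns $v$ with color in $T$ such that $(w,v)\in U$.

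**Definition 4.** A *row requirement* has the form "$A$ matches $B$ on $T$," where $A,B\subseteq X_0$ and $T\subseteq Y_0$. Its *defect* is the minimum of
$$|U[A,T]|+|U[B,T]|-2\sum_{w\in\operatorname{dom}\tau}|N_T(w)\cap N_T(\tau w)|$$
over partial injections $\tau$ from the $A$-rows to the $B$-rows. *Column requirements* are defined symmetrically. A *zero requirement* "$U[A,T]=\varnothing$" has defect $|U[A,T]|$.

For a finite list of requirements, let $\operatorname{def}(U)$ be the sum of the defects. The list is *solvable* if $\operatorname{def}(U)=0$ for some nonempty $U$. It is *approximately solvable* if $\operatorname{def}(U)/|U|$ has infimum $0$ over nonempty $U$.

Adding zero rows or columns changes no defect. If there are equally many $A$-rows and $B$-rows, then $\tau$ may be taken to be a bijection. The defect is then the least Hamming distance from $U[B,T]$ to a row permutation of $U[A,T]$.

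For a function $c$ on pairs of colors, let $c(U)$ be the sum of its values over the members of $U$.

**Lemma 7.** From a finite list of requirements one can compute color sets $X,Y$, a premise set $\Gamma$, and $c\colon X\times Y\to\mathbb Z$ such that:

1. If the list is solvable, then some product model of $\Gamma$ with partially ordered factors has a nonempty upset $U$ with $c(U)=0$.
2. If the list is not approximately solvable, then there is $\delta>0$ such that $c(U)\ge\delta|U|$ for every upset $U$ in every product model of $\Gamma$.

*Proof.* For each row requirement "$A$ matches $B$ on $T$," add a new row color $z$, add the premises $A\succsim\{z\}$ and $B\succsim\{z\}$, and add to $c(U)$ the term
$$|U[A,T]|+|U[B,T]|-2|U[\{z\},T]|.\tag{2}$$
Treat column requirements symmetrically. For each zero requirement, add its defect to $c(U)$.

For 1, start from a solution, with its rows pairwise incomparable and its columns pairwise incomparable. Take a witness $\tau$ for each row requirement. For every $w\in\operatorname{dom}\tau$, add a row of color $z$ below $w$ and $\tau w$, and pair it in $U$ with the columns in $N_T(w)=N_T(\tau w)$. Do the same for columns, pairing no new row with a new column. The factors are partial orders satisfying $\Gamma$, the enlarged $U$ is an upset, and every term of $c(U)$ vanishes.

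For 2, let $U$ be an upset in a product model of $\Gamma$, and let $U_0=U[X_0,Y_0]$. Let $f,g$ witness $A\succsim\{z\}$ and $B\succsim\{z\}$. For each $z$-row $w$,
$$N_T(w)\subseteq N_T(fw)\cap N_T(gw).$$
Taking $\tau=g\circ f^{-1}$ shows that (2) is at least the corresponding defect of $U_0$. The same holds for columns, so $c(U)\ge\operatorname{def}(U_0)\ge\delta_0|U_0|$ for a fixed $\delta_0>0$.

The injections also give $|U[\{z\},Y]|\le|U[X_0,Y]|$ for each new row color $z$, and $|U[X_0,\{z'\}]|\le|U_0|$ for each new column color $z'$. If there are $h$ requirements, then $|U|\le(1+h)^2|U_0|$. Take $\delta=\delta_0/(1+h)^2$. ∎

### From games to matrices

A *game* has a finite set of questions and a probability distribution on pairs of questions. The pairs of positive probability are its *edges*. Each question $x$ has its own finite set $\mathcal V_x$ of variables, and an *answer* to $x$ is a map $\mathcal V_x\to\{\pm1\}$. Each edge has a set of accepted pairs of answers, and on an edge $(x,x)$ only equal answers can be accepted. We may assume that every question lies on an edge and, by adding ignored variables, that the sets $\mathcal V_x$ have equal size.

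A *strategy* assigns to each variable $u$ a Hermitian matrix $O_u$ on some $\mathbb C^d$ with $O_u^2=I$, so that the matrices of each question commute. Let $\Pi^x_a$ project onto their joint eigenspace with eigenvalues $a$. The strategy gives answers $(a,b)$ to $(x,y)$ with probability
$$p(a,b\mid x,y)=\operatorname{tr}(\Pi^x_a\Pi^y_b)/d.\tag{3}$$
It *wins* if its answers to a random edge are accepted.

We need two results about games. The first strengthens $\mathsf{MIP}^*=\mathsf{RE}$ (Ji et al. 2020), and we state only the part that we use.

**Theorem 4** (Bowen, Chapman, and Vidick 2025, Theorems 1.1 and 2.31). From a Turing machine one can compute a game with the following properties. If the machine halts, then some strategy wins with probability $1$, consists of signed permutation matrices, and has commuting matrices on $\mathcal V_x\cup\mathcal V_y$ for each edge $(x,y)$. If the machine does not halt, then every strategy wins with probability at most $1/2$.

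A *quantum correlation* has the form
$$p(a,b\mid x,y)=\langle\Psi,(E^x_a\otimes F^y_b)\Psi\rangle.$$
Here $\Psi$ is a unit vector in a tensor product of finite-dimensional spaces, and each family $(E^x_a)_a$ or $(F^y_b)_b$ consists of positive semidefinite matrices summing to $I$. By Naimark dilation, it is equivalent to require these matrices to be projections.

**Theorem 5** (Kim, Paulsen, and Schafhauser 2018, Theorem 3.6 and its proof). Suppose that $p$ is a limit of quantum correlations and that $p(a,b\mid x,x)=0$ whenever $a\ne b$. Then $p$ is a limit of correlations of the form (3).

The next lemma is the center of the argument. It labels points by their stabilizers, an idea taken from the subgroup tests of Bowen et al. (2024). Its encoding of multiplication is in the spirit of von Staudt's constructions.

**Lemma 8.** From a Turing machine one can compute a finite list of requirements that is solvable if the machine halts and is not approximately solvable otherwise.

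*Proof.* Take the game from Theorem 4. Form the abelian group of exponent $2$, written multiplicatively, whose basis consists of all the variables and a new element $J$. Let $G_x$ be the subgroup generated by $\mathcal V_x$ and $J$. For an edge $e=(x,y)$, let $G_e=G_xG_y$. Let $S=\bigcup_eG_e$.

A character $\chi\colon G_e\to\{\pm1\}$ restricts to a pair of answers. Call $\chi$ *losing* if $\chi(J)=-1$ and this pair is rejected at $e$. Call a subgroup $H\le G_e$ *safe for $e$* if no losing character is trivial on $H$. A *label* consists of a sign $\pm$ and a safe subgroup $H_e$ for each edge $e$.

The *row types* are $*$ and the pairs $(g,h)\in S^2$. The *column types* are the elements of $S$ and two new symbols $L,R$. Each type is one color, with two exceptions: a row type $(g,h)$ is split into two colors by a sign, and $L$ is split into colors by labels. We use a type to denote its set of colors. The requirements are as follows.

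- **(R1)** Every column type matches column type $1$ on $*$.
- **(R2)** For each sign, the rows of type $(g,h)$ with that sign match the rows of type $(1,1)$ with that sign on $S$.
- **(R3)** Row type $(g,h)$ matches $*$ on $\{g,L\}$. Separately, it matches $*$ on $\{h,R\}$.
- **(R4)** Every column type $s\in S$ matches column type $1$ on $(1,1)$.
- **(R5)** If $g,h$ lie in a common $G_e$, then $(1,h)$ matches $(g,gh)$ on $\{L,R\}$.
- **(R6)** If $H$ is safe for $e$ and $h\in H$, then $(1,1)$ matches $(h,h)$ on the set consisting of color $1$ and the $L$-colors with $H_e=H$.
- **(R7)** The matrix is zero between $(1,1)$-rows and $L$-columns of opposite sign, and between $(J,J)$-rows and $L$-columns of equal sign.

*Suppose that the machine halts.* Take the strategy from Theorem 4. For $g\in S$, let $\sigma_g$ be the product of the matrices of the variables occurring in $g$, multiplied by $-I$ if $J$ occurs. On each $G_e$, this is an action on the set $\Omega$ of standard basis vectors and their negatives.

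Give each type a copy of $\Omega$. Pair row $\sigma_t\omega$ with column $\omega$, where $t$ depends on their types as follows:

| | column type $s\in S$ | $L$ | $R$ |
|---|---|---|---|
| row type $*$ | $1$ | $1$ | $1$ |
| row type $(g,h)$ | $s$ | $g$ | $h$ |

Use the sign of $\omega$ wherever a sign is needed. Label the $L$-column $\omega$ with its stabilizers $H_e\le G_e$.

These stabilizers are safe. Otherwise, take a losing $\chi$ that is trivial on $H_e$, and let $\xi=\sum_{g\in G_e}\chi(g)\sigma_g\omega$. The elements of $H_e$ fix $\omega$, those of $JH_e$ negate it, and all others send it to an orthogonal vector. Hence $\langle\xi,\omega\rangle=2|H_e|\ne0$. Also $\sigma_g\xi=\chi(g)\xi$ for every $g\in G_e$. So the commuting projections for a rejected pair of answers have a nonzero product, and that pair has positive probability. This is a contradiction.

The identity on $\Omega$ witnesses (R1), (R2), and (R6). The permutations $\sigma_g$ and $\sigma_h$ witness the two parts of (R3), $\sigma_s$ witnesses (R4), and $\sigma_g$ witnesses (R5). Finally, (R7) holds because $\sigma_J\omega=-\omega$. Thus the list is solvable.

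*Suppose that the list is approximately solvable.* We show that strategies can win with probability arbitrarily close to $1$. By Theorem 4, the machine then halts.

Take a sequence of nonempty matrices $U$ with $\operatorname{def}(U)/|U|\to0$. We suppress the sequence index. Pad each matrix with zeros so that every type has $2N$ members and each row type $(g,h)$ has $N$ rows of each sign, with the positive rows first. Here $N$ may vary along the sequence.

Divide the matrix by $\sqrt{|U|}$, and let $U_{i,j}$ be its block of row type $i$ and column type $j$. Write $\|\cdot\|$ for the Frobenius norm and $A\approx B$ for $\|A-B\|\to0$. Each matching requirement supplies a permutation under which the blocks it mentions agree up to $\approx$. The relation $\approx$ is preserved by multiplication by permutation matrices or coordinate projections, and by fixed finite linear combinations.

Using (R1), reorder the columns within each type so that $U_{*,j}\approx U_{*,1}$ for all $j$. Put $D_s=U_{(1,1),s}$ for $s\in S$, and $D=D_1$. Using (R2), reorder the rows of the other types $(g,h)$, preserving signs, so that $U_{(g,h),s}\approx D_s$ for all $s\in S$.

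By (R3), some permutation matrix $V$ satisfies
$$U_{(g,h),L}\approx VU_{*,L}\approx VU_{*,g}\approx U_{(g,h),g}\approx D_g.$$
Similarly, $U_{(g,h),R}\approx D_h$. The same calculation shows that each $D_g$, including $D$, is approximately a row permutation of $U_{*,1}$. Together with (R4), this gives permutation matrices $T_g,T'_g$ with
$$T_gD\approx D_g\approx DT'_g\qquad(g\in S).$$

For $g,h\in G_e$, (R5) gives a permutation matrix $V$ with $VD\approx D_g$ and $VD_h\approx D_{gh}$. Hence
$$D_{gh}\approx VDT'_h\approx D_gT'_h\approx T_gDT'_h\approx T_gD_h.\tag{4}$$

Let $Q_{e,H}$ be the coordinate projection onto the positions of the $L$-columns with $H_e=H$. For each $e$, these projections sum to $I$. For $h\in H$, (R6) gives $V$ with $VD\approx D$ and $VDQ_{e,H}\approx D_hQ_{e,H}$. So $DQ_{e,H}\approx D_hQ_{e,H}$. Multiplying by $T_g$ and using (4), we get
$$D_gQ_{e,H}\approx D_{gh}Q_{e,H}\qquad(g\in G_e,\ h\in H).\tag{5}$$

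The blocks have asymptotically equal norms, their number is fixed, and their squared norms sum to $1$. So $\|D\|$ has a positive limit. By (R7), the matrices $D\approx U_{(1,1),L}$ and $D_J\approx U_{(J,J),L}$ are approximately supported on complementary sets of positions. Hence $\|D-D_J\|$ also has a positive limit. Discarding finitely many terms, we may define
$$\Psi=\frac{D-D_J}{\|D-D_J\|}.$$
We regard this matrix as a unit vector in $\mathbb C^{2N}\otimes\mathbb C^{2N}$. It is our entangled state.

For characters $\alpha$ of $G_x$ and $\beta$ of $G_y$, define the uniform averages
$$\Phi_\alpha=\mathbb E_{g\in G_x}\,\alpha(g)T_g,\qquad\Phi'_\beta=\mathbb E_{h\in G_y}\,\beta(h)T'_h.$$
Orthogonality of characters gives $\sum_\alpha\Phi_\alpha^{\mathsf T}\Phi_\alpha=I$ and $\sum_\beta\Phi'_\beta(\Phi'_\beta)^{\mathsf T}=I$. These identities are exact and use only that the $T_g,T'_h$ are permutation matrices. Thus the numbers $\|\Phi_\alpha\Psi\Phi'_\beta\|^2$ form a quantum correlation. Forgetting the values $\alpha(J),\beta(J)$ gives a quantum correlation whose outcomes are answers. Pass to a subsequence on which it converges, and call the limit $p$.

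Suppose that $x=y$ or that $(x,y)$ is an edge. By (4),
$$\Phi_\alpha(D-D_J)\Phi'_\beta\approx\mathbb E_{g\in G_x,\,h\in G_y}\,\alpha(g)\beta(h)(D_{gh}-D_{ghJ}).\tag{6}$$
If $\alpha(t)\ne\beta(t)$ for some $t\in G_x\cap G_y$, then substituting $(gt,ht)$ for $(g,h)$ shows that the right side is zero. In particular, $p(a,b\mid x,x)=0$ for $a\ne b$.

Now let $e=(x,y)$ be an edge, and suppose that $\alpha,\beta$ agree on $G_x\cap G_y$. They extend to a character $\chi$ of $G_e$, and the right side of (6) equals
$$(1-\chi(J))\widehat D_\chi,\qquad\text{where }\widehat D_\chi=\mathbb E_{g\in G_e}\,\chi(g)D_g.$$
This is zero if $\chi(J)=1$. If $\chi$ is losing, then each safe $H$ contains an element $h$ with $\chi(h)=-1$. By (5), $\widehat D_\chi Q_{e,H}\approx-\widehat D_\chi Q_{e,H}$. Summing over $H$ gives $\widehat D_\chi\approx0$.

Therefore $p$ gives probability $0$ to every rejected pair of answers. By Theorem 5, there are strategies whose winning probabilities tend to $1$. ∎

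### Amplifying the gap

The constant $\delta$ in Lemma 7 may be very small. We amplify it by repetition, which works because conditioning a preorder on an event leaves a preorder.

*Proof of Theorem 2, part 3.* Given a Turing machine, obtain $X,Y,\Gamma,c$ from Lemmas 8 and 7, and let $C\ge1$ be an integer bound on $|c|$. For $k\ge1$, put $n=k^3$ and use the color sets $X^n,Y^n$.

For each premise $A\succsim B$ of $\Gamma_1$, each coordinate $i$, and each assignment $\mathbf a$ of colors to the other coordinates, include the premise
$$\{\mathbf x:\mathbf x_{-i}=\mathbf a,\ x_i\in A\}\succsim\{\mathbf x:\mathbf x_{-i}=\mathbf a,\ x_i\in B\}.$$
Do the same for $\Gamma_2$, and call the resulting premise set $\Gamma^{(k)}$. Write $c_i=c(x_i,y_i)$, and let $\theta_k$ be the event $\sum_ic_i\le k^2$.

Suppose that the machine halts. Take $W_1,W_2,U$ from Lemma 7(1). The partial orders $W_1^n,W_2^n$ satisfy $\Gamma^{(k)}$, as we can apply the original injections in one coordinate. The set $U^n$ is an upset of their product. Under its uniform measure, the $c_i$ are independent with mean $0$. Chebyshev's inequality gives
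$$\overline P_{\mathsf{Pre}}(\Gamma^{(k)},\theta_k)\ge1-C^2/k.\tag{7}$$

Suppose that the machine does not halt, and take $\delta$ from Lemma 7(2). Consider the uniform measure on a nonempty upset $U$ of any product model of $\Gamma^{(k)}$. Condition on values of $\mathbf x_{-i},\mathbf y_{-i}$ that have positive probability. The remaining rows and columns, with the inherited preorders and colored by coordinate $i$, form a product model of $\Gamma$. The remaining part of $U$ is an upset in it. Hence the conditional mean of $c_i$ is at least $\delta$.

By averaging, $m_i=\mathbb E[c_i\mid c_1,\dots,c_{i-1}]\ge\delta$. The variables $c_i-m_i$ have mean $0$, are pairwise orthogonal, and have variance at most $C^2$. For $k>1/\delta$, Chebyshev's inequality gives
$$\overline P_{\mathsf{Pre}}(\Gamma^{(k)},\theta_k)\le\frac{C^2k^3}{(\delta k^3-k^2)^2},\tag{8}$$
which tends to $0$.

Now suppose that an r.e. set $\mathcal R$ separates the queries as in part 3. Fix an integer $\ell\ge1/\varepsilon$, and search for $k\ge\ell C^2$ with $(\Gamma^{(k)},\theta_k)\in\mathcal R$. By (7) and (8), the search succeeds iff the machine does not halt. This is impossible, since non-halting is not r.e.

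The models used for (7) are partial orders, and (8) holds for all preorders. So the argument also applies to the class of finite partial orders. ∎

## Discussion

For one source, comparisons cannot distinguish equivalence relations, total preorders, arbitrary finite preorders, and sets of measures. For two independent sources, all four come apart. Equivalence relations give strong independence, and sets of measures under epistemic independence give a linear program. Between these two decidable cases, inference over total preorders is undecidable, while upper probabilities over arbitrary finite preorders cannot even be approximated.

The difficulty comes from the unknown states behind the events. If both preorders are given explicitly, evaluating a comparison is a bipartite matching problem. This bears on the debate over whether words such as *likely* require numerical probabilities. An ordering semantics and a probabilistic semantics can agree on every comparative inference about one subject and still disagree about which inferences are valid for two unrelated subjects.

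The undecidability does not depend on restricting to finite models. The relation $\vDash_{\mathsf{Pre}}$ is unchanged if we admit all preorders with no infinite ascending sequence of distinct states, a class for which $\mathsf{IP}$ remains sound (Harrison-Trainor, Holliday, and Icard 2017). To see this, shrink each factor to the preorder generated by the injections witnessing its premises. By König's lemma, each state then has finitely many states above it. Any finite set of joint states therefore lies in a product of finite upsets, which is a finite product model of the premises. If the conclusion holds in all such models, the marriage theorem for finite neighborhoods (Hall 1948) supplies the required injection.

For applications, part 2 of Theorem 2 gives a reason to prefer total preorders that the logic of one source does not reveal. The complexity of this approximation problem, and the identification of useful premise classes for which exact inference is decidable, remain open.
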